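# Quantum Neural Operators for Moving Fronts: The Spectral Radius Sets the Convergence Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum neural operator QuanONet measures an observable of fixed spectrum on a $p$-dimensional state. It therefore has $p^2$ frame functions where DeepONet has $p$. We determine how much of this frame is usable for the transport of a jump from $-1$ to $1$ at a uniformly random position, allowing arbitrary circuits and exact expectation values. Among Hamiltonians of spectral radius at most a fixed $\lambda\ge1$, the least mean squared error is
$$p^{-\min(\lambda,2)+o(1)},$$
against order $p^{-1}$ for DeepONet. The bounds match up to constants when $\lambda$ is rational or at least $2$. Rescaling the observable by a constant thus changes the convergence exponent. For a general spectrum we prove a lower bound in terms of the Matsaev norm, and show that its exponent is attained by a class of symmetric spectra with moduli in $[1,2]$. The main tool is an identity between Holevo information and the Hilbert transform. It also shows that the one-way quantum communication complexity of $k$-bit Greater-Than with error $\epsilon$, without prior entanglement, is $(1-2\epsilon)k+O(\log k)$.

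**Keywords:** Quantum Neural Operators, Transport Equations, Lower Bounds, Hilbert Transform, Communication Complexity

## 1 Introduction

Moving discontinuities are a basic obstacle in operator learning. A model that combines $p$ fixed functions locates a front only to precision about $1/p$, however its coefficients are computed (Ohlberger and Rave, 2016; Lanthaler et al., 2023).

Wang et al. (n.d.), extending Wang et al. (2025), cite advection-dominated flow as a motivation for QuanONet. They prove that dimension $p$ suffices to reproduce $p-2$ DeepONet terms if the Hamiltonian is scaled enough. By counting and experiment, they argue that the density matrix supplies an implicit frame of order $p^2$. They also recommend a non-degenerate spectrum, and observe on a smooth benchmark that enlarging the spectral radius stops helping once it covers the target's range.

We ask what this frame can achieve on a front. The answer depends on the Hamiltonian through the exponent itself. A radius that just covers the range gives no better rate than DeepONet. Twice that radius gives the full quadratic gain, and the exponent is linear in between.

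We make four contributions.

1) We prove that every QuanONet of spectral radius at most $\lambda$ has mean squared error at least $c_\lambda p^{-\min(\lambda,2)}$ on jumps from $-1$ to $1$ (Theorem 3).

2) For $\lambda\ge1$, we attain this exponent with a Hamiltonian having only two distinct eigenvalues. The construction works uniformly over all nondecreasing inputs with values in $[-1,1]$ (Theorem 4 and Corollary 5).

3) We refine the lower bound using the whole spectrum, and match its exponent for continuous spectral profiles with values in $[1,2]$ (Theorem 6). The Pauli sum used by Wang et al., when normalized to a radius below $2\log2$, is polynomially worse than DeepONet on this problem (Corollary 7).

4) We determine the one-way communication complexity of Greater-Than up to an additive $O(\log k)$ at every error level, with and without entanglement (Theorem 8).

**Remark.** The operator results concern representation error. The lower bounds hold at any depth and for any embedding, including trainable frequencies. The upper bounds do not address training, sampling noise or a particular ansatz.

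## 2 Related Work

### 2.1 Classical and Quantum Neural Operators

Lanthaler et al. (2022) bound the error of DeepONet from below by a covariance tail. Applied to QuanONet, this method sees only the rank $p^2$ and cannot distinguish Hamiltonians. Wu et al. (2026) give conditional upper bounds for another quantum operator architecture. Restrictions caused by a fixed readout are studied by Wu et al. (2021) and Bashir et al. (2026). We know of no earlier sharp rate for QuanONet on transported jumps.

### 2.2 One-Way Communication

QuanONet is a one-way protocol in which the trunk sends a state and the branch measures it. Locating a front corresponds to Greater-Than, whose one-way quantum complexity is $\Theta(k)$ at constant error (see Anshu et al., 2017). The best earlier lower bound we know is $(1-h_2(\epsilon))k$, where $h_2$ is binary entropy. It follows from the method of Nayak (1999); see Zhang (2011) and Arunachalam et al. (2021). Srinivasan and Yehudayoff (2023) found the sharp discrepancy of Greater-Than, a quantity that does not involve the message dimension.

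Our construction uses the idea, familiar from quantum fingerprinting and identification (Buhrman et al., 2001; Winter, 2004), that a state can verify more digits than it reveals.

### 2.3 Conjugate Functions

Pichorides (1972) identified the threshold constant $2/\pi$ in Zygmund's scalar $L\log L$ inequality, and Essén et al. (2002) studied its lower-order terms. Randrianantoanina (1998) proved a noncommutative version with an unspecified constant. Long (2026) studies sharp noncommutative Hilbert transform inequalities.

Our proof combines two existing ideas: logarithmic determinants, as in Gohberg and Krein (1970), and representing entropy through positive parts of matrix pencils, as in Frenkel (2023).

## 3 Preliminaries

### 3.1 The QuanONet Model

Let $\Lambda$ be a real diagonal $p\times p$ matrix. A QuanONet has the form
$$\mathscr Q(u)(y)=\operatorname{Tr}[M(u)D(y)]+b_0,\qquad M(u)=B(u)\Lambda B(u)^\dagger,\qquad D(y)=\mathbf t(y)\mathbf t(y)^\dagger,$$
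with $B(u)$ unitary and $\mathbf t(y)\in\mathbb C^p$ a unit vector. Let $\mu_1\ge\dots\ge\mu_p$ be the moduli of the eigenvalues of $\Lambda$. Its spectral radius and its *Matsaev norm* are
$$\rho(\Lambda)=\mu_1,\qquad \|\Lambda\|_\omega=\sum_{i=1}^p\frac{\mu_i}{i}.$$
Logarithms are natural, $\operatorname{sign}0=0$, and $1\le q\le2$ throughout.

### 3.2 Error Measures for Transport

The advection equation $\partial_tv+\partial_xv=0$ has solution $v(x,t)=u(x-t)$. At a fixed time, in the coordinate $y=x-t\in[0,1]$, the target is therefore $u(y)$.

Let $\mathcal K$ be the set of nondecreasing functions $[0,1]\to[-1,1]$, and let $u_a(y)=\operatorname{sign}(y-a)$. Define
$$e_q(\Lambda)=\inf_{\mathscr Q}\int_0^1\!\!\int_0^1|u_a(y)-\mathscr Q(u_a)(y)|^q\,dy\,da,$$
$$E_q(\Lambda)=\inf_{\mathscr Q}\ \sup_{u\in\mathcal K}\int_0^1|u(y)-\mathscr Q(u)(y)|^q\,dy.$$
In $e_q$, the maps $a\mapsto B(u_a)$ and $\mathbf t$ need only be measurable. In $E_q$, we require $\mathbf t$ to be continuous and $B$ to be a continuous function of finitely many sensor values. Thus $e_q\le E_q\le1$, and $e_2$ is the least mean squared error.

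The classical rank barrier takes the following form.

**Proposition 1 (Rank Barrier)** *Every kernel $K(a,y)=\sum_{j=1}^N\beta_j(a)\varphi_j(y)$ with real $\beta_j,\varphi_j\in L^2[0,1]$ satisfies*
$$\iint|u_a(y)-K(a,y)|^q\,dy\,da\ge\frac1{16N}.$$

Piecewise constant approximation attains this order. Hence DeepONet with unrestricted subnetworks has error of order $p^{-1}$.

## 4 Methodology

We first state the results and then describe the construction. Proofs are in Appendix B.

### 4.1 Theoretical Results

Regard $D$ as a function on $\mathbb T=\mathbb R/\mathbb Z$. Its conjugate function $\widetilde D$ is obtained by multiplying the $j$th Fourier coefficient by $-i\operatorname{sign}j$. It is Hermitian-valued. The Holevo information of $D$ is
$$\chi(D)=S(\bar D)-\int_{\mathbb T}S(D),\qquad \bar D=\int_{\mathbb T}D,\qquad S(D)=-\operatorname{Tr}D\log D.$$

**Theorem 2 (Entropy Identity)** *For every measurable map $D$ from $\mathbb T$ to the $p\times p$ density matrices, pure or mixed,*
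$$\chi(D)=\int_{\mathbb T}\int_0^\infty\frac{\operatorname{Tr}(\widetilde D-\tau D)_++\operatorname{Tr}(-\widetilde D-\tau D)_+}{1+\tau^2}\,d\tau\,dy.$$

For pure states, this bounds the mean trace norm of $\widetilde D$ by $\frac2\pi\log p+2$. On the other hand, a jump resolved to width $h$ has a conjugate function of height about $\frac2\pi\log(1/h)$. Comparing the two gives $\log(1/h)\le\rho(\Lambda)\log p+O(1)$. Any loss in the constant $2/\pi$ would become a loss in the exponent.

**Theorem 3 (Lower Bounds for Every Hamiltonian)** *With $\rho=\rho(\Lambda)$,*
$$e_q(\Lambda)\ge\max\Big\{e^{-\pi(\rho+1)}p^{-\rho},\ \frac1{16p^2}\Big\},\tag{1}$$
$$e_q(\Lambda)\ge e^{-\pi-2\rho}\,\big(3+\log(1+p)\big)^{-2\rho}\,e^{-\|\Lambda\|_\omega}.\tag{2}$$

**Theorem 4 (Construction)** *Let $\lambda\in[1,2]$ be rational and $R\ge1$. Suppose $\Lambda$ has at least $R$ eigenvalues $\ge\lambda$ and at least $R$ eigenvalues $\le-\lambda$. Then $E_q(\Lambda)\le C_\lambda R^{-\lambda}$.*

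Let $Z_p$ be diagonal with $\lceil p/2\rceil$ entries $1$ and the rest $-1$. When $p$ is a power of two, it is a single-qubit Pauli observable.

**Corollary 5 (Exact Exponent)** *Fix $\lambda\ge1$. As $p\to\infty$, each of*
$$\inf_{\rho(\Lambda)\le\lambda}e_q(\Lambda),\qquad e_q(\lambda Z_p),\qquad E_q(\lambda Z_p)$$
*equals $p^{-\min(\lambda,2)+o(1)}$. If $\lambda$ is rational or $\lambda\ge2$, each is $\Theta_\lambda(p^{-\min(\lambda,2)})$.*

This follows from (1) and Theorem 4 with $R=\lfloor p/2\rfloor$. Apply Theorem 4 at $\min(\lambda,2)$ if that number is rational, and at rationals increasing to it otherwise.

The lower bounds apply to any operator whose outputs include all the steps, up to a common sign. An example is Burgers' equation with stationary shocks. They are also stable under smoothing, since replacing the steps by linear ramps of width $w$ changes $e_q^{1/q}$ by at most $w^{1/q}$.

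### 4.2 The Architecture Attaining the Bound

Take $\lambda=3/2$, and write $y$ and $a$ with three digits in base $b$. The trunk omits one digit of $y$ at random and stores the other two, which takes dimension $O(b^2)$.

An omitted digit $y'$ is attached to the next less significant digit $z$, if there is one, through the state
$$\tfrac1{\sqrt2}\big(|0,z\rangle+|1,z+y'\bmod b\rangle\big).$$
The branch tests its own digit against $y'$ by interference. If they agree, it obtains the sign $+1$ and reads $z$ exactly. Otherwise it obtains a uniformly random sign, which cancels all less significant comparisons in expectation.

The expected answer is therefore $\operatorname{sign}(y-a)$ when the first differing digit is stored, and zero when it is omitted. Each digit is stored with probability $2/3$. Multiplying the observable by $3/2$ gives exact comparison on $b^3\asymp p^{3/2}$ cells.

## 5 Applications

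### 5.1 Impact of Hamiltonian Design

By Corollary 5, removing degeneracy at a fixed radius cannot improve the exponent for fronts. It can make the exponent worse, and the next result quantifies the loss.

**Theorem 6 (Spectral Profiles)** *Let $f:[0,1]\to[1,2]$ be continuous and nonincreasing, and put $\kappa=\int_0^1f$. For even $p$, let $\Lambda_p$ have the eigenvalues $\pm f(\log i/\log p)$, $1\le i\le p/2$. Then*
$$\|\Lambda_p\|_\omega=(\kappa+o(1))\log p,\qquad e_q(\Lambda_p)=p^{-\kappa+o(1)}.$$

The default Hamiltonian of Wang et al. is a Pauli sum, whose eigenvalues concentrate near zero relative to its radius.

**Corollary 7 (Pauli Sums)** *Fix $\lambda>0$. For $H=\frac\lambda N\sum_{i=1}^N\sigma_z^{(i)}$ and $p=2^N$,*
$$e_q(H)\ge p^{-\lambda/(2\log2)-o(1)}.$$

This Hamiltonian needs radius at least $2\log2\approx1.39$ to match DeepONet's exponent, and at least $4\log2\approx2.77$ to reach $p^{-2}$. For a single Pauli observable the corresponding radii are $1$ and $2$.

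### 5.2 The Greater-Than Problem

Alice holds a $k$-bit integer $y$ and Bob holds a $k$-bit integer $a$. After one message from Alice, Bob must decide whether $y>a$, with error at most $\epsilon$ on every input.

**Theorem 8 (One-Way Complexity)** *Let $k\ge2$ and $0\le\epsilon<1/2$. The following hold with absolute implied constants.*

1. *Without prior entanglement, at least $(1-2\epsilon)k-16$ qubits are needed, even with shared randomness. A classical message of $(1-2\epsilon)k+O(\log k)$ bits suffices.*
2. *With arbitrary finite-dimensional prior entanglement, the optimal number of qubits is $\frac12(1-2\epsilon)k+O(\log k)$.*

At $\epsilon=1/3$, the unassisted lower bound rises from about $0.082k$ to $k/3-16$. For small bias $\delta=1-2\epsilon$, its leading term rises from order $\delta^2k$ to $\delta k$.

## 6 Conclusion and Outlook

**Usable frame size.** For a front taking the values $\pm1$, the best QuanONet of radius $\lambda\ge1$ is worth $p^{\min(\lambda,2)+o(1)}$ DeepONet basis functions.

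**Role of the spectrum.** The logarithm of the attainable resolution is at most the Matsaev norm, up to an additive $O((1+\rho)\log\log p)$. The two agree asymptotically for the profiles of Theorem 6.

We have not determined the exact exponent for general profiles that leave $[1,2]$. In particular, Corollary 7 is only a lower bound.

## Appendix A. Nomenclature

| Symbol | Meaning |
|---|---|
| $X_+$, $n_+(X)$ | Positive part and number of positive eigenvalues of a Hermitian matrix |
| $\sigma_i(X)$ | Singular values in decreasing order |
| $\lVert X\rVert$, $\lVert X\rVert_F$, $\lVert X\rVert_1$ | Operator, Frobenius and trace norms |
| $\lVert X\rVert_{(r)}$ | Ky Fan norm $\sum_{i\le r}\sigma_i(X)$ |
| $\lVert X\rVert_\Lambda$ | $\sum_i\mu_i\sigma_i(X)=\sum_r(\mu_r-\mu_{r+1})\lVert X\rVert_{(r)}$, with $\mu_{p+1}=0$ |

## Appendix B. Proofs

### B.1 Proof of Proposition 1

Divide $[0,1]$ into $n=2N$ equal cells $I_j$. Let $\eta_j$ equal $-1$ on the left half of $I_j$ and $1$ on its right half. To a kernel $K$ associate the matrix
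$$A_{ij}=2n^2\int_{I_i}\int_{I_j}K(a,y)\eta_j(y)\,dy\,da.$$
The kernel $u_a(y)$ gives the identity matrix, and the given kernel gives a matrix $A$ of rank at most $N$.

Let $\Pi$ be the orthogonal projection onto the row space of $A$. Row $i$ of $I-A$ has Euclidean norm at least $(1-\Pi_{ii})^{1/2}$. Since $q\le2$, the $q$th power of its $\ell_q$ norm is at least $1-\Pi_{ii}$. Summing and applying Jensen's inequality on each $I_i\times I_j$ gives
$$n-N\le\sum_{i,j}|(I-A)_{ij}|^q\le4n^2\iint|u_a(y)-K(a,y)|^q.\qquad\blacksquare$$

### B.2 Proof of Theorem 2

The function $F=D+i\widetilde D$ is the boundary value of a matrix-valued $H^2$ function on the disc, with $F(0)=\bar D$. Its Hermitian part is the Poisson integral of $D$, so it is positive semidefinite.

Fix $s>0$. On the convex set of matrices $A$ with positive semidefinite Hermitian part, $\|(s+A)^{-1}\|\le1/s$. Thus $A\mapsto\log|\det(s+A)|$ is finite and Lipschitz there. It follows that $\log|\det(s+F)|$ is harmonic in the disc, and that its mean value property passes to the boundary by $L^2$ convergence:
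$$\int_{\mathbb T}\log|\det(s+D+i\widetilde D)|=\log\det(s+\bar D).$$
Put $W_s=(s+D)^{-1/2}\widetilde D(s+D)^{-1/2}$. Factoring out $\det(s+D)$ gives
$$\int_{\mathbb T}\tfrac12\operatorname{Tr}\log(1+W_s^2)=\Delta(s):=\operatorname{Tr}\log(1+\bar D/s)-\int_{\mathbb T}\operatorname{Tr}\log(1+D/s).$$

We have $\frac12\log(1+x^2)=\int_0^{|x|}\frac{\tau\,d\tau}{1+\tau^2}$. By Sylvester's law of inertia, $n_+(\pm W_s-\tau)=n_+(\pm\widetilde D-\tau D-\tau s)$. Hence
$$\tfrac12\operatorname{Tr}\log(1+W_s^2)=\sum_\pm\int_0^\infty n_+(\pm\widetilde D-\tau D-\tau s)\,\frac{\tau\,d\tau}{1+\tau^2}.$$
For Hermitian $A$ and $w\ge0$, we also have $\tau\int_w^\infty n_+(A-\tau s)\,ds=\operatorname{Tr}(A-\tau w)_+$. Tonelli's theorem now yields
$$\int_{\mathbb T}\int_0^\infty\sum_\pm\operatorname{Tr}\big(\pm\widetilde D-\tau(D+w)\big)_+\frac{d\tau}{1+\tau^2}=\int_w^\infty\Delta(s)\,ds.\tag{3}$$

Finally, uniformly for $x\in[0,1]$ as $L\to\infty$,
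$$\int_0^L\log(1+x/s)\,ds=x\log L+x-x\log x+o(1).$$
Both $D$ and $\bar D$ have trace one, so $\int_0^\infty\Delta=\chi(D)$. Take $w=0$ in (3). $\blacksquare$

### B.3 Norm Bounds for the Conjugate Function

**Lemma 9** *Let $D$ be as in Theorem 2 and let $\chi=\chi(D)$.*

*(a) If $D$ is pure-valued, then $\int_{\mathbb T}\|\widetilde D\|_1\le\frac2\pi\log p+2$.*

*(b) In general, $\frac\pi2\int_{\mathbb T}\|\widetilde D\|_1\le\chi+1+\log(2\chi+3)$.*

*(c) For $1\le r\le p$, $\ \frac\pi2\int_{\mathbb T}\|\widetilde D\|_{(r)}\le\log(1+r)+2+2\log(3+\log(1+r))$.*

**Proof** For (a), interlacing under a rank-one perturbation gives
$$\sum_\pm\operatorname{Tr}(\pm\widetilde D-\tau D)_+\ge\|\widetilde D\|_1-2\|\widetilde D\|.$$
By Parseval's identity, $\int\|\widetilde D\|\le(\int\|D\|_F^2)^{1/2}\le1$. Apply Theorem 2 and $\chi\le\log p$.

For (b) and (c), select $r$ orthonormal eigenvectors of $\widetilde D$ whose eigenvalues have the largest moduli. Let $P_+$ and $P_-$ project onto those with positive and negative eigenvalues. Since $\operatorname{Tr}A_+\ge\max(0,\operatorname{Tr}PA)$ for every projection $P$,
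$$\sum_\pm\operatorname{Tr}\big(\pm\widetilde D-\tau(D+w)\big)_+\ge\big(\|\widetilde D\|_{(r)}-\tau(1+wr)\big)_+.\tag{4}$$
For $x\ge0$, consider the convex function
$$\psi(x)=\int_0^\infty\frac{(x-\tau)_+}{1+\tau^2}\,d\tau=x\arctan x-\tfrac12\log(1+x^2)\ge\tfrac\pi2x-1-\log(1+x).$$
If $\psi(x)\le L$, then $\log(1+x)\le x$ gives $x\le2L+2$, and therefore
$$\tfrac\pi2x\le L+1+\log(2L+3).\tag{5}$$

With $w=0$ and $r=p$, equations (3) and (4) and Jensen's inequality give $\psi(\int\|\widetilde D\|_1)\le\chi$. Then (5) proves (b).

For (c), note that $\operatorname{Tr}\log(1+\bar D/s)\le1/s$ and $\det(1+D/s)\ge1+1/s$. Hence
$$\int_{1/r}^\infty\Delta\le\int_{1/r}^\infty\big(1/s-\log(1+1/s)\big)\,ds=(1+1/r)\log(1+r)-1\le\log(1+r).$$
Taking $w=1/r$ in (3) and (4) gives $2\psi(\frac12\int\|\widetilde D\|_{(r)})\le\log(1+r)$. Apply (5). $\blacksquare$

### B.4 Proof of Theorem 3

The kernel $\mathscr Q(u_a)(y)=\operatorname{Tr}[(M(u_a)+b_0I)D(y)]$ has rank at most $p^2$. Proposition 1 gives the second term in (1).

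For $0<h<1$, let $g$ be the conjugate Poisson kernel
$$g(z)=2\sum_{j\ge1}(1-h)^j\sin2\pi jz=\frac{2(1-h)\sin2\pi z}{h^2+4(1-h)\sin^2\pi z}.\tag{6}$$
The series gives $\|g\|_\infty\le2/h$ and $\|g\|_2\le2h^{-1/2}$. By interpolation, $\|g\|_{q'}\le2h^{-1/q}$, where $q'$ is the conjugate exponent.

We compute
$$\iint\operatorname{sign}(y-a)\sin2\pi j(y-a)\,dy\,da=2\int_0^1(1-z)\sin2\pi jz\,dz=\frac1{\pi j}.$$
Summing over $j$,
$$\iint g(y-a)\,u_a(y)\,dy\,da=\frac2\pi\log\frac1h.\tag{7}$$

Next, $\int g(y-a)D(y)\,dy=-(P*\widetilde D)(a)$, where $P$ is the Poisson kernel at radius $1-h$. The kernel $P$ is a probability density, and $g$ has mean zero, so the bias $b_0$ drops out. Von Neumann's trace inequality and the convexity of $\|\cdot\|_\Lambda$ give
$$\iint g(y-a)\,\mathscr Q(u_a)(y)\,dy\,da\le\int_{\mathbb T}\|P*\widetilde D\|_\Lambda\le\int_{\mathbb T}\|\widetilde D\|_\Lambda.\tag{8}$$

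Let $\varepsilon=\iint|u_a-\mathscr Q(u_a)|^q$. By (7), (8) and Hölder's inequality,
$$\frac2\pi\log\frac1h\le\int_{\mathbb T}\|\widetilde D\|_\Lambda+2(\varepsilon/h)^{1/q}.$$
Letting $h\to0$ excludes $\varepsilon=0$, and there is nothing to prove if $\varepsilon\ge1$. Otherwise take $h=\varepsilon$ to obtain
$$\log\frac1\varepsilon\le\pi+\frac\pi2\int_{\mathbb T}\|\widetilde D\|_\Lambda.\tag{9}$$

Since $\|\cdot\|_\Lambda\le\rho\|\cdot\|_1$, Lemma 9(a) and (9) give the first term in (1).

For (2), sum Lemma 9(c) with the weights $\mu_r-\mu_{r+1}$ and use $\log(1+r)\le\sum_{i\le r}1/i$. This gives
$$\frac\pi2\int_{\mathbb T}\|\widetilde D\|_\Lambda\le\|\Lambda\|_\omega+2\rho+2\rho\log(3+\log(1+p)).$$
Substitute into (9). $\blacksquare$

### B.5 An Exact Comparison Code

**Lemma 10** *Let $b\ge2$ be an integer and $c_1,\dots,c_m\in[1,2]$. Put*
$$n=b^m,\qquad x_j=\sum_{i\le j}1/c_i,\qquad d_j=(m+1)2^mb^{\lceil x_j\rceil}.$$
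*There are unit vectors $\mathbf t_y\in\mathbb C^{d_m}$ and Hermitian matrices $M_a$, for $y,a\in\{0,\dots,n-1\}$, such that*
$$\mathbf t_y^\dagger M_a\mathbf t_y=\operatorname{sign}(y-a).$$
*The eigenvalues of each $M_a$ can be listed so that the $i$th is either $0$ or $\pm c_j$ for some $j$ with $i\le d_j$.*

**Proof** Write $y=y_m\cdots y_1$ in base $b$, with $y_m$ most significant, and likewise for $a$.

*Stored positions.* For $U$ uniform on $[0,1)$, set
$$T=\{j:\lfloor x_j+U\rfloor>\lfloor x_{j-1}+U\rfloor\}.$$
The increments of $x_j$ lie in $[1/2,1]$. Consequently:

- $\Pr(j\in T)=1/c_j$;
- no two consecutive positions are missing from $T$;
- $|T\cap[1,j]|=\lfloor x_j+U\rfloor\le\lceil x_j\rceil$;
- at most $m+1$ sets $T$ occur, since each floor changes at most once as $U$ varies.

*State.* Fix $T$. For $j\in T$, put $y_j'=y_{j+1}$ if $j<m$ and $j+1\notin T$, and $y'_j=0$ otherwise. Define $a'_j$ in the same way. With addition modulo $b$, let
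$$\mathbf t_{T,y}=\bigotimes_{j\in T}\frac{|0,y_j\rangle+|1,y_j+y_j'\rangle}{\sqrt2}.$$

*Observable.* Measure register $j$ in the orthonormal basis
$$\frac{|0,z_j\rangle+\xi_j|1,z_j+a'_j\rangle}{\sqrt2},\qquad z_j\in\{0,\dots,b-1\},\quad\xi_j=\pm1.$$
Let $J$ be the largest $j\in T$ with $z_j\ne a_j$. Output
$$c_J\,\operatorname{sign}(z_J-a_J)\prod_{j\in T,\ j\ge J}\xi_j,$$
or $0$ if there is no such $J$. Let $M_{T,a}$ be the observable with this product eigenbasis and these eigenvalues.

*Expectation.* The registers give independent outcomes. If $y'_j=a'_j$, then $(z_j,\xi_j)=(y_j,1)$ with certainty. Otherwise $\xi_j$ is uniform and independent of $z_j$.

If $y=a$, the output is $0$. Otherwise let $l$ be the largest index with $y_l\ne a_l$. Every $j\in T$ with $j\ge l$ has $y'_j=a'_j$. There are three cases.

- If $l\in T$, then $J=l$ and the output is $c_l\operatorname{sign}(y-a)$.
- If $l=1\notin T$, the output is $0$.
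- If $l\notin T$ and $l\ge2$, then $l-1\in T$ and $y'_{l-1}\ne a'_{l-1}$. Whenever $J$ exists, $J\le l-1$. The output is thus $\xi_{l-1}$ times a variable independent of $\xi_{l-1}$, and has mean zero.

Now take
$$\mathbf t_y=\bigoplus_T\sqrt{\Pr(T)}\,\mathbf t_{T,y},\qquad M_a=\bigoplus_TM_{T,a},$$
padded with zeros to dimension $d_m$. For $y\ne a$, the expectation is $c_l\Pr(l\in T)\operatorname{sign}(y-a)=\operatorname{sign}(y-a)$.

*Eigenvalues.* An outcome with $J\le j$ has $z_i=a_i$ for all $i\in T$ above $j$. Over all $T$, there are at most $d_j$ such outcomes. List the outcomes by increasing $J$, with the zero eigenvalues last. $\blacksquare$

We also use an elementary *compression fact*. Suppose $\Lambda$ has $d$ disjoint pairs of eigenvalues, counted with multiplicity, and $\nu_i$ lies between the members of the $i$th pair, inclusive. In the plane of each pair, choose a unit vector with expectation $\nu_i$. The planes are orthogonal and invariant, so these vectors compress $\Lambda$ to $\operatorname{diag}(\nu_i)$. Hence every Hermitian matrix with eigenvalues $\nu_1,\dots,\nu_d$ is the top-left block of a unitary conjugate of $\Lambda$.

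### B.6 Proof of Theorem 4

Write $\lambda=m/r$ in lowest terms and use Lemma 10 with all $c_j=\lambda$. Then $d:=d_m=(m+1)2^mb^r$ and $\|M_a\|\le\lambda$. Choose the largest integer $b$ with $2d\le R$. If $b<2$, then $R$ is bounded in terms of $\lambda$, and $E_q\le1$ suffices. Otherwise $n=b^m$ is at least a constant multiple of $R^\lambda$, with the constant depending only on $\lambda$.

For $u\in\mathcal K$, take the sensor values $v_i=u(i/n)$, $0\le i\le n$. Put $\gamma_i=(v_{i+1}-v_i)/2\ge0$ and
$$A(u)=\frac{v_0+v_n}2\,I+\sum_{i=0}^{n-1}\gamma_iM_i.$$
Then
$$\|A(u)\|\le\frac{|v_0+v_n|}2+\lambda\,\frac{v_n-v_0}2\le\lambda,\qquad \mathbf t_j^\dagger A(u)\mathbf t_j=\frac{v_j+v_{j+1}}2.$$

Use the state $\mathbf t_j$ on $[j/n,(j+1)/n)$. The error there is at most $\gamma_j$, and $\sum_j\gamma_j\le1$. The integral of the $q$th power of the error is therefore at most $1/n$.

To make the trunk continuous, join consecutive states within the unit sphere of $\mathbb C^d$, on intervals of total length $1/(9n)$. The error on those intervals is at most $3$, so the integral is at most $2/n$.

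It remains to impose the spectrum. By the compression fact, some fixed $V\Lambda V^\dagger$ has top-left block $\lambda Z_{2d}$. Define
$$C_\pm=\sqrt{\frac{I\pm A(u)/\lambda}2},\qquad B(u)=\left[\begin{pmatrix}C_+&-C_-\\C_-&C_+\end{pmatrix}\oplus I\right]V.$$
The matrices $C_\pm$ commute and satisfy $C_+^2+C_-^2=I$. Thus $B(u)$ is unitary, and it is continuous in the sensor values. The top-left $d\times d$ block of $B(u)\Lambda B(u)^\dagger$ is $\lambda(C_+^2-C_-^2)=A(u)$. Pad the trunk with zeros and take $b_0=0$. $\blacksquare$

### B.7 Proofs of Theorem 6 and Corollary 7

Comparison with an integral gives
$$\|\Lambda_p\|_\omega=\sum_{i\le p/2}f\Big(\frac{\log i}{\log p}\Big)\Big(\frac1{2i-1}+\frac1{2i}\Big)=\kappa\log p+O(1).$$
The lower bound in Theorem 6 now follows from (2).

For the upper bound, fix an integer $r>6$. Starting from $x_0=0$, define
$$c_j=f\big((x_{j-1}+3)/r\big),\qquad x_j=x_{j-1}+1/c_j$$
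for as long as $x_{j-1}\le r-3$. Let $m$ be the last index. Since $x_m>r-3$ and $f$ is nonincreasing,
$$m=\sum_jc_j(x_j-x_{j-1})\ge\int_0^{r-3}f\big((x+3)/r\big)\,dx\ge r\kappa-6.$$

Apply Lemma 10 with $b=\lfloor p^{1/r}\rfloor$. We have $\lceil x_j\rceil\le x_{j-1}+2$, and $m$ does not depend on $p$. For large $p$, therefore,
$$d_j\le\tfrac12p^{(x_{j-1}+3)/r}\le p/2.$$
If $i\le d_j$, it follows that $c_j\le f(\log i/\log p)$. By Lemma 10 and the compression fact, every $M_a$ is the top-left block of a unitary conjugate of $\Lambda_p$.

Use these observables and states on $n=b^m$ equal cells in $a$ and in $y$. The output is exact off the diagonal cells and zero on them. Thus
$$e_q(\Lambda_p)\le1/n\le p^{-\kappa+6/r+o(1)}.$$
Since $r$ is arbitrary, Theorem 6 follows.

For Corollary 7, let $0\le s<1$. The binomial tail bound shows that at most $2p^{h_2((1-s)/2)}$ eigenvalues of $H$ have modulus above $\lambda s$. Using $\sum_{i\le r}1/i\le1+\log r$ and integrating over level sets,
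$$\|H\|_\omega\le\lambda\int_0^1\Big(1+\log2+h_2\big(\tfrac{1-s}2\big)\log p\Big)ds=\frac{\lambda\log p}{2\log2}+O(\lambda).$$
Apply (2). $\blacksquare$

### B.8 Proof of Theorem 8

*Lower bounds.* Put $n=2^k$ and $\delta=1-2\epsilon$. Identify the inputs with $n$ equal cells of $[0,1]$. Let $D(y)$ be the state Bob holds after the message, and let $M(a)$ be the observable giving the mean of his $\pm1$ answer. Then $\|M(a)\|\le1$. The kernel $K(a,y)=\operatorname{Tr}[M(a)D(y)]$ satisfies $u_a(y)K(a,y)\ge\delta$ off the diagonal cells.

Take $h=1/n$ in (6). Let $\Omega$ be the union of the diagonal cells and the set $\{|y-a|>1/2\}$. From $|g(z)|\le\min(2n,|\cot\pi z|)$ we get
$$\iint_\Omega|g(y-a)|\le2+2\int_{1/2}^1(1-z)|\cot\pi z|\,dz\le2+\frac1\pi.$$
Off $\Omega$, the kernel $g(y-a)$ has the sign of $y-a$ almost everywhere. On $\Omega$, we have $|K-\delta u_a|\le2$. Hence (7) and the argument for (8) give
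$$\frac2\pi\,\delta\log n-5\le\iint g(y-a)K(a,y)\le\int_{\mathbb T}\|\widetilde D\|_1.\tag{10}$$

Suppose the message has $c$ qubits and there is no prior entanglement. A piecewise constant mixed-state map is a convex combination of pure-state maps. By Lemma 9(a), the middle term of (10) is at most $\frac2\pi c\log2+2$. This bound survives averaging over shared randomness. Thus
$$c\ge\delta k-\frac{7\pi}{2\log2}\ge\delta k-16.$$

With prior entanglement, Bob's share has a marginal $D_0$ independent of $y$. Subadditivity gives $S(\bar D)\le S(D_0)+c\log2$, and the Araki–Lieb inequality gives $S(D(y))\ge S(D_0)-c\log2$. Hence $\chi\le2c\log2$. Also $\chi\le\log n$, since the ensemble has $n$ states. Lemma 9(b) and (10) give $2c\ge\delta k-O(\log k)$.

*Upper bounds.* Let $w=\lceil\delta k\rceil+1$. If $w\ge k$, Alice sends $y$. Otherwise she chooses a uniformly random cyclic window of $w$ bit positions and sends its location and contents.

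The omitted positions form at most two intervals. For each, she sends a standard equality fingerprint of $O(\log k)$ bits, with one-sided error at most $1/k$.

Bob scans from the most significant end and stops at the first discrepancy. If it is in a transmitted bit, he answers accordingly. If it is in a fingerprint, he tosses a fair coin. If he finds none, he answers $y\le a$.

He is certainly correct when $y=a$ or when the first differing bit lies in the window. Otherwise he tosses the coin with probability at least $1-1/k$. His bias is therefore at least $w/k-1/k\ge\delta$. With prior entanglement, superdense coding halves the message length. $\blacksquare$

## References

A. Anshu, D. Touchette, P. Yao, and N. Yu. Exponential separation of quantum communication and classical information. *STOC*, 2017.

S. Arunachalam, Y. Quek, and J. Smolin. Private learning implies quantum stability. arXiv:2102.07171, 2021.

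I. Bashir, Y. Wang, M. Huang, K. Li, and Q. Qin. Observable-level expressivity in fixed-readout quantum neural networks. arXiv:2611.30175, 2026.

H. Buhrman, R. Cleve, J. Watrous, and R. de Wolf. Quantum fingerprinting. *Physical Review Letters*, 87:167902, 2001.

M. Essén, D. Shea, and C. Stanton. Sharp $L\log^\alpha L$ inequalities for conjugate functions. *Annales de l'Institut Fourier*, 52, 2002.

P. E. Frenkel. Integral formula for quantum relative entropy implies data processing inequality. *Quantum*, 7:1102, 2023.

I. Gohberg and M. G. Krein. *Theory and Applications of Volterra Operators in Hilbert Space*. AMS, 1970.

S. Lanthaler, S. Mishra, and G. E. Karniadakis. Error estimates for DeepONets: A deep learning framework in infinite dimensions. *Transactions of Mathematics and Its Applications*, 6, 2022.

S. Lanthaler, R. Molinaro, P. Hadorn, and S. Mishra. Nonlinear reconstruction for operator learning of PDEs with discontinuities. *ICLR*, 2023.

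Z. Long. Sharp noncommutative Hilbert and Riesz inequalities: classification and spectral corrections. arXiv:2610.10158, 2026.

A. Nayak. Optimal lower bounds for quantum automata and random access codes. *FOCS*, 1999.

M. Ohlberger and S. Rave. Reduced basis methods: Success, limitations and future challenges. *Proceedings of ALGORITMY*, 2016.

S. K. Pichorides. On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov. *Studia Mathematica*, 44, 1972.

N. Randrianantoanina. Hilbert transform associated with finite maximal subdiagonal algebras. *Journal of the Australian Mathematical Society*, 65, 1998.

S. Srinivasan and A. Yehudayoff. The discrepancy of greater-than. arXiv:2309.08703, 2023.

R. Wang, Z. Xia, G. Yan, and J. Yan. QuanONet: Quantum neural operator with application to differential equation. *ICML*, 2025.

R. Wang, Z. Xia, X. Zhong, and J. Yan. Quantum neural operators: Implicit quadratic frame and expressivity advantages with adaptive frequency strategy. Manuscript, n.d.

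A. Winter. Quantum and classical message identification via quantum channels. *Quantum Information and Computation*, 4, 2004.

J. Wu, M. Barati, and P. Givi. Operator learning with variational quantum circuits. arXiv:2609.14131, 2026.

Y. Wu, J. Yao, P. Zhang, and H. Zhai. Expressivity of quantum neural networks. arXiv:2101.04273, 2021.

S. Zhang. On the power of lower bound methods for one-way quantum communication complexity. *ICALP*, 2011.
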